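# Uniqueness of Weighted-Score Wagering without Smoothness or Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study wagering mechanisms that are budget-balanced, normal and sybilproof. We allow any outcome space and any convex set of beliefs, and identify payouts that have the same expectation under every belief. Assuming that no report is dominated, but not truthfulness, anonymity or continuity, we show that at each total wager such a mechanism either trades a single fixed bet or is a weighted-score mechanism applied to rescaled wagers. We deduce that weighted-score mechanisms are the only strictly truthful ones, for every property with at least three reports, each uniquely correct under some belief. Lambert et al. (2008) proved uniqueness for smooth anonymous mechanisms, one real-valued property and finitely many outcomes. Uniqueness fails with two reports, and it fails without normality.

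**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Wagering mechanisms, scoring rules, axiomatic characterization

## 1. INTRODUCTION

Suppose that several forecasters each make a prediction and put money into a pot, to be paid back to them once the outcome is known. We ask which ways of dividing the pot give everyone a reason to be honest and nobody a reason to use several accounts.

Kilgour and Gerchak [5] pay each forecaster her score minus the average score of the others. Lambert et al. [6] extended this rule to unequal wagers. Their Theorem 3 states that the resulting *weighted-score mechanisms* are the only ones that are budget-balanced, anonymous, truthful, normal and sybilproof. The theorem requires finitely many outcomes, a single continuous real-valued property, and twice continuously differentiable payouts. It thus leaves out forecasts of a full distribution on three outcomes, the mean or median of a continuous variable, and multiple-choice questions.

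The journal version [7] singles out the Brier betting mechanism by anonymity, proportionality, sybilproofness and homogeneity. Witkowski et al. [13] apply the characterization of [6] to forecasting competitions and inherit its smoothness assumption. Freeman et al. [3] characterize competitive scoring rules for two agents and many outcomes, under technical conditions. Other work obtains new mechanisms by relaxing budget balance [1, 9] or strict truthfulness [2]. We know of no earlier characterization through normality that avoids regularity assumptions.

In this paper, we obtain the form of the payouts before imposing truthfulness. Section 3 introduces *reweighted-score mechanisms*, which multiply each wager by a function of the report and then apply the weighted-score formula. Section 4 states the axioms. In Section 5 we prove that, if no report is dominated, a budget-balanced, normal and sybilproof mechanism is either of this form or trades a single bet (Theorem 2). We then show that truthfulness removes the reweighting. This gives uniqueness for every nonredundant property with at least three reports, on any convex set of beliefs, with no regularity or anonymity assumption (Theorem 4). Section 6 examines what happens when sybilproofness, budget balance, normality or the third report is given up.

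Several of our tools are standard. Lemma 1 is a form of the uniqueness of affine utility. Lemma 3 is the proportionality argument from claims problems [4], and a similar splitting of wagers appears in [6]. The fact about rank-one matrices used in Lemma 5 is basic to Hua's geometry of matrices [12]. Lemma 6 rests on the envelope formula [10, 11].

## 2. PRELIMINARIES

### 2.1 Model

Let $\Omega$ be a measurable space of outcomes and $\mathcal P$ a nonempty convex set of probability measures on it, called *beliefs*. A *bet* is a function $f$ on $\Omega$ that is integrable under every belief. We write $f[P]=E_P[f]$.

Risk-neutral players cannot distinguish bets that have the same expectation under every belief. We identify such bets and denote the resulting vector space by $V$. **All equalities between payouts are equalities in $V$.** They hold outcome by outcome if $\mathcal P$ contains all point masses, or if $\Omega$ is finite and $\mathcal P$ has nonempty interior in the simplex.

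LEMMA 1. *If $f\in V$ takes both signs on $\mathcal P$, and $f[P]g[P]\le0$ for all $P$, then $g=-\lambda f$ for some $\lambda\ge0$.*

PROOF. Let $f[P]>0>f[Q]$. On the segment from $P$ to $Q$, the affine function $g$ is nonpositive before the zero of $f$ and nonnegative after it. So it vanishes at that zero, and $g[P]/f[P]=g[Q]/f[Q]$. Hence $g/f$ equals one constant $-\lambda\le0$ wherever $f\neq0$. If $f[P']=0$, applying this to the midpoint of $P$ and $P'$ gives $g[P']=0$. □

### 2.2 Wagering Mechanisms

Players are indexed by $\mathbb N$. In a *profile*, player $i$ makes a report $r_i$ from a set $\mathcal R$ and wagers $m_i\ge0$. She is *active* if $m_i>0$. The number of active players is finite and positive. We write
$$M=\sum_i m_i,\qquad w_i=m_i/M,\qquad \mu=\sum_i w_i\delta_{r_i},$$
and call $\mu$ the *distribution* of the profile. Its mass at a report $a$ is $\mu_a$.

*Definition 1.* A *wagering mechanism* assigns to each profile payouts $\Pi_i\in V$ with $\Pi_i[P]\ge0$ for all $P$. Inactive players receive nothing, and their reports are ignored.

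### 2.3 Distribution Properties

A *property* $\Gamma$ assigns to each belief a nonempty set $\Gamma(P)\subseteq\mathcal R$ of correct reports. Sets are needed for ties, as in multiple-choice questions [8]. We always assume that $\Gamma$ is *nonredundant*: for each report $a$ there is a belief $P_a$ with $\Gamma(P_a)=\{a\}$. This holds for any single-valued property whose reports are its possible values.

*Definition 2.* A score $s:\mathcal R\to V$ is *proper* if, for every $P$, each report in $\Gamma(P)$ maximizes $s(\cdot)[P]$. It is *strictly proper* if there are no other maximizers.

LEMMA 2. *If $s$ is strictly proper and $a\ne b$, then $s(b)-s(a)$ takes both signs. If $c$ is a third report, then $s(b)-s(a)$ and $s(c)-s(a)$ are linearly independent.*

PROOF. For the first claim, evaluate at $P_a$ and $P_b$. If the second failed, one of the three scores would be a convex combination of the other two. Its report could then never be the unique maximizer. □

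## 3. REWEIGHTED-SCORE MECHANISMS

Fix a total wager $M$. A mechanism is *weighted-score at $M$* if, for some score $s^M$ and all profiles of total $M$,
$$\Pi_i=m_i\Big(1+s^M(r_i)-\sum_j w_j\,s^M(r_j)\Big).\tag{1}$$
Our classification involves two further kinds of mechanism.

*Definition 3.* A mechanism is *reweighted-score at $M$* if there are $\kappa:\mathcal R\to[0,\infty)$ and $\sigma:\mathcal R\to V$ such that, on all profiles of total $M$,
$$\Pi_i=m_i+e_i\left(\sigma(r_i)-\frac{\sum_j e_j\sigma(r_j)}{\sum_j e_j}\right),\qquad e_i=m_i\kappa(r_i).\tag{2}$$
When all $e_j$ vanish, this is read as $\Pi_i=m_i$.

*Definition 4.* A mechanism *trades a single bet at $M$* if all profits $\Pi_i-m_i$, over all profiles of total $M$, are multiples of one element of $V$.

Formula (1) is the case $\kappa\equiv1$ of (2). A report with $\kappa=0$ amounts to abstaining.

## 4. MECHANISM PROPERTIES

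### 4.1 The Axioms

When player $i$ alone changes her report, let $\Delta_j$ be the change in $\Pi_j$. The following axioms are those of [6].

BUDGET BALANCE. $\sum_i\Pi_i=M$.

ANONYMITY. Permuting the players permutes their payouts.

NORMALITY. For every $P$ and $j\neq i$, either $\Delta_j[P]=0$ or $\Delta_i[P]\Delta_j[P]<0$.

SYBILPROOFNESS. If players with a common report redistribute their wagers among themselves, their total payout and the payout of each other player are unchanged.

TRUTHFULNESS. Each active player's payout is a strictly proper score in her own report, whenever at least two players are active. (A lone player's payout is constant under budget balance.)

INDIVIDUAL RATIONALITY. For each belief and wager, some report gives nonnegative expected profit whatever the others do.

MONOTONICITY. Raising a positive wager preserves the sign of the player's expected profit, and increases its absolute value unless it is zero.

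We also use two weaker incentive conditions. *Weak truthfulness* asks only for proper scores. A mechanism has *no dominated reports* if $\Delta_i$ is always either zero or takes both signs.

Under budget balance, truthfulness implies that no report is dominated, by Lemma 2. So does weak truthfulness if $\mathcal P$ is *open*, meaning that every segment in $\mathcal P$ can be prolonged within $\mathcal P$ past both ends. Indeed, a change from $a$ to $b$ has $\Delta_i[P_a]\le0\le\Delta_i[P_b]$, and an affine function that attains an extremum on an open set is constant.

### 4.2 Attributes of reweighted-score mechanisms

THEOREM 1. *A mechanism that is reweighted-score at $M$ is budget-balanced, anonymous, sybilproof and normal on profiles of total $M$.*

PROOF. Summing (2) gives budget balance. The payout per unit wagered depends only on $r_i$ and $\mu$, which gives anonymity and sybilproofness.

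For normality, let $E=\sum_{j\ne i}e_j$. If $E=0$, all profits vanish whatever $i$ reports. Otherwise, let $D$ be the change in the weighted average in (2). Then $\Delta_j=-e_jD$ for $j\ne i$, and budget balance gives $\Delta_i=ED$. □

Nonconstant weights are compatible with having no dominated reports. For example, let $\mathcal R=\Omega$ be finite, allow all beliefs, and take $\sigma(a)=\mathbb 1_{\omega=a}$ with any $\kappa:\mathcal R\to(0,1]$. Against any opponents, reporting $a$ pays strictly more in outcome $a$ than any other report.

## 5. UNIQUENESS OF WEIGHTED-SCORE MECHANISMS

We begin with sybilproofness, then add budget balance and normality, and impose truthfulness last. The first three axioms only compare profiles with the same total, so we fix $M$ and drop it from the notation.

### 5.1 Characterizing sybilproof mechanisms

LEMMA 3. *A mechanism is sybilproof if and only if each active player's payout has the form*
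$$\Pi_i=m_i\big(1+\varphi(r_i,\mu)\big).$$
*In particular, sybilproofness implies anonymity.*

PROOF. The form is clearly sufficient. Conversely, take a profile with distribution $\mu$ in which player $i$ reports $a$ and wagers $x$. For each report $c$, transfer the wagers of all other players reporting $c$ to one unused identity. This leaves $\Pi_i$ unchanged. Then transfer the wager of $i$ to another unused identity, which receives the same payout.

Any two profiles with the same $\mu,a,x$ can be brought to a common profile in this way, using identities inactive in both. So, given $\mu$ and $a$, the payout is a function $h(x)$. Splitting a wager gives $h(x+y)=h(x)+h(y)$ for $x+y\le M\mu_a$. For each $P$, the function $h(\cdot)[P]$ is additive and nonnegative, hence linear. □

We call $\varphi(a,\mu)$ the *return* of report $a$. It is defined for $a\in\operatorname{supp}\mu$.

### 5.2 Adding budget balance and normality

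In this subsection the mechanism is sybilproof, budget-balanced and normal, and has no dominated reports. Budget balance reads
$$\sum_c\mu_c\,\varphi(c,\mu)=0.\tag{3}$$
Let $W(\mu)$ be the linear span of the returns at $\mu$. For $b\neq a$ and $0<t<\mu_a$, we call the passage from $\mu$ to $\mu'=\mu+t(\delta_b-\delta_a)$ a *move* of size $t$ from $a$ to $b$.

LEMMA 4. *For such a move, let $\nu=\mu-t\delta_a$. There are numbers $0\le\theta_c\le t/\nu_c$, not all zero, such that*
$$\varphi(c,\mu)-\varphi(c,\mu')=\theta_c\big(\varphi(b,\mu')-\varphi(a,\mu')\big)\qquad(c\in\operatorname{supp}\mu).\tag{4}$$
*Moreover, $W(\mu)\subseteq W(\tilde\mu)$ whenever $\operatorname{supp}\mu\subseteq\operatorname{supp}\tilde\mu$.*

PROOF. Let a player with wager $tM$ switch from $a$ to $b$, against opponents distributed as $\nu$. Her return changes by $d=\varphi(b,\mu')-\varphi(a,\mu)$. We claim that
$$\varphi(c,\mu')-\varphi(c,\mu)=-\lambda_cd,\qquad\lambda_c\ge0,\qquad\sum_c\nu_c\lambda_c=t.$$
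If $d\neq0$, it takes both signs, and the claim follows from normality, Lemma 1 and budget balance. If $d=0$, normality says that no return changes, and we take $\lambda_c=t/(1-t)$.

The case $c=a$ gives $(1+\lambda_a)d=\varphi(b,\mu')-\varphi(a,\mu')$. So (4) holds with $\theta_c=\lambda_c/(1+\lambda_a)$.

By (4), $W(\mu)\subseteq W(\mu')$. If $\operatorname{supp}\mu\subseteq\operatorname{supp}\tilde\mu$, finitely many moves from reports in surplus to reports in deficit lead from $\mu$ to $\tilde\mu$. □

Thus $W(\mu)$ depends only on the support. For $\mu$ with support $T$, write $\Phi(\mu)=(\varphi(c,\mu))_{c\in T}$. For $\theta\in\mathbb R^T$ and $f\in V$, write $\theta\otimes f=(\theta_cf)_{c\in T}$. If $a,b\in T$, applying (4) to the reverse move gives
$$\Phi(\mu')-\Phi(\mu)=\theta\otimes\big(\varphi(a,\mu)-\varphi(b,\mu)\big),\qquad 0\le\theta_c\le t/\nu_c,\quad\theta\neq0.\tag{5}$$
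We call this difference an *increment at $\mu$*. A nonzero increment determines the line spanned by $\theta$, which we call its *direction*. The next lemma shows that there is only one direction as soon as the returns span a plane.

LEMMA 5. *Let $T$ be a finite set of reports, and suppose that the space $W=W(\mu)$ for distributions with support $T$ has dimension at least two. Then $\Phi$ is not constant on these distributions, and there are $\kappa\in[0,\infty)^T\setminus\{0\}$ and $s\in V^T$ such that, for all of them,*
$$\varphi(c,\mu)=s_c-\kappa_c\,\frac{\sum_a\mu_as_a}{\sum_a\mu_a\kappa_a}.\tag{6}$$

PROOF. We compare increments first at one point, then across a grid, and finally pass to the limit.

STEP 1: Fix $\mu$ and $0<t<\min_c\mu_c$. We show that all nonzero increments of size $t$ at $\mu$ have the same direction.

Write $\varphi_c=\varphi(c,\mu)$, and let $E_{ab}=\theta^{ab}\otimes(\varphi_a-\varphi_b)$ be the increment from $a$ to $b$. The points $\varphi_c$ are not collinear, since by (3) a line through them would contain $0$, giving $\dim W\le1$. In particular some increment is nonzero, so $\Phi$ is not constant.

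Suppose that $\varphi_a,\varphi_b,\varphi_c$ are not collinear. The difference $E_{ac}-E_{ab}$ is the increment from $b$ to $c$ at $\mu+t(\delta_b-\delta_a)$. The difference $E_{ac}-E_{bc}$ is the increment from $a$ to $b$ at $\mu+t(\delta_c-\delta_b)$. Both therefore have rank at most one. But $\theta\otimes f-\theta'\otimes f'$ has rank two when $f,f'$ are independent and $\theta,\theta'$ are independent. Hence $\theta^{ab},\theta^{ac},\theta^{bc}$ are parallel. Permuting $a,b,c$ shows that all six increments of the triple share one direction.

Every pair with $\varphi_a\ne\varphi_b$ lies in such a triple, so it has a direction $\ell(a,b)=\ell(b,a)$. Two such pairs $\{a,b\}$ and $\{a,c\}$ have the same direction. This was just shown if the three points are not collinear. If they are, choose $\varphi_e$ off their line, and get $\ell(a,b)=\ell(a,e)=\ell(a,c)$. Finally, take any two such pairs $\{a,b\}$ and $\{c,e\}$. We may assume $\varphi_a\ne\varphi_c$, and then $\ell(a,b)=\ell(a,c)=\ell(c,e)$.

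STEP 2: Let $t=2^{-k}$, and let $G_k$ be the set of distributions on $T$ whose masses all lie in $\{2t,3t,\dots\}$. We show that the direction from Step 1 is the same at all points of $G_k$.

Any two points of $G_k$ are joined by moves of size $t$ within $G_k$. So it suffices to compare $\mu$ and $\mu'=\mu+t(\delta_b-\delta_a)$ in $G_k$. If $\Phi(\mu')\ne\Phi(\mu)$, their difference is, up to sign, a nonzero increment at both points. Otherwise $\varphi_a=\varphi_b$, by (5). Choose $c$ with $\varphi_c\ne\varphi_a$, and put
$$\mu''=\mu+t(\delta_c-\delta_a)=\mu'+t(\delta_c-\delta_b).$$
Then $\Phi(\mu'')-\Phi(\mu)=\Phi(\mu'')-\Phi(\mu')$ is a nonzero increment at both points.

Hence there is a nonnegative $\kappa\neq0$ such that all differences of values of $\Phi$ on $G_k$ lie in $\kappa\otimes W$. For large $k$, some point of $G_k$ has all masses at least $3t$, so $\Phi$ is not constant on $G_k$. Since $G_k\subseteq G_{k+1}$, the same $\kappa$ serves for all large $k$.

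STEP 3: Put a norm on the finite-dimensional space $W$. A distribution $\tilde\mu$ near $\mu$ is reached from $\mu$ by at most $|T|$ moves, each of size at most $\|\tilde\mu-\mu\|_1$. By (5), a move of size $t$ changes $\Phi$ by at most $Ct$ times the norm of $\Phi$ at its starting point, with $C$ uniform near $\mu$. So $\Phi$ is continuous.

The union of the grids is dense. Therefore $\Phi(\mu)=s-\kappa\otimes X(\mu)$ for a fixed $s$ and some $X(\mu)\in W$. Equation (3) determines $X(\mu)$ and gives (6). □

THEOREM 2. *Suppose that a wagering mechanism has no dominated reports and does not trade a single bet at $M$. On profiles of total $M$, it is budget-balanced, normal and sybilproof if and only if it is reweighted-score at $M$.*

PROOF. Theorem 1 gives one direction. For the other, some two returns are linearly independent. By Lemma 4 there is a distribution $\mu^0$ with $\dim W(\mu^0)\ge2$, and Lemma 5 applies to every finite $T\supseteq\operatorname{supp}\mu^0$. Fix such a $T$ and its parameters $\kappa,s$. Write $\mu\cdot\kappa=\sum_a\mu_a\kappa_a$.

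STEP 1: Formula (6) holds for every $\mu$ supported within $T$ that has $\mu\cdot\kappa>0$.

We use downward induction on the size of the support. Choose $a\in\operatorname{supp}\mu$ and $b\in T\setminus\operatorname{supp}\mu$, and let $\mu'$ result from a move of size $t$ from $a$ to $b$. Formula (6) holds at $\mu'$ by induction, and its right side converges as $t\to0$. So the right side of (4) tends to zero under each belief, and (6) holds at $\mu$.

STEP 2: If $\kappa_c=0$ then $s_c=0$, and if $\mu\cdot\kappa=0$ then all returns at $\mu$ vanish.

Let $\kappa_c=0<\kappa_b$. At $(1-t)\delta_c+t\delta_b$, report $c$ has return $s_c$. By (3), report $b$ has return $-(1-t)s_c/t$. Payouts are nonnegative for every $t$, so $s_c[P]\le0$ for all $P$. A player facing only reports $c$ thus gets return zero by reporting $c$, and a nowhere negative return by reporting $b$. Since no report is dominated, $s_c=0$.

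If $\mu\cdot\kappa=0$, move some mass from $\mu$ to $b$. At the new distribution, every report other than $b$ has return zero by Step 1, and so does $b$ by (3). Now (4) shows that all returns at $\mu$ vanish.

STEP 3: The parameters can be chosen independently of $T$.

By Step 2, $\mu^0\cdot\kappa>0$. Formula (6) is unchanged if we rescale $\kappa$, or subtract some $\kappa\otimes f$ from $s$. Normalize so that $\mu^0\cdot\kappa=1$ and $\sum_a\mu^0_as_a=0$. Then
$$s_c=\lim_{t\to0}\varphi\big(c,(1-t)\mu^0+t\delta_c\big),$$
which does not depend on $T$.

Let $T'\supseteq T$ have normalized weights $\kappa'$. A nonzero difference of two values of $\Phi$ on support $T$ lies both in $\kappa\otimes V$ and in $\kappa'|_T\otimes V$. So $\kappa'|_T$ is proportional to $\kappa$, and equal to it by the normalization.

Thus $\kappa$ and $s$ are defined on all of $\mathcal R$. Put $\sigma(c)=s_c/\kappa_c$ when $\kappa_c>0$, and $\sigma(c)=0$ otherwise. Steps 1 and 2 give (2). □

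### 5.3 Adding truthfulness

The next lemma shows that a ratio between two combinations of proper scores cannot vary with the report. For a subspace $W\subseteq V$, let $Z(W)$ be the set of beliefs at which all of $W$ vanishes.

LEMMA 6. *Let $\dim W\ge2$ and $q:\mathcal R\to\mathbb R$. Suppose that for each $P\notin Z(W)$ and $a\in\Gamma(P)$ there are linear combinations $X,Y$ of proper scores with*
$$X(c)=q(c)Y(c)\ \text{ for all }c\in\mathcal R,\qquad Y(a)[P]\ne0.$$
*Then $q$ is constant on $\bigcup_{P\notin Z(W)}\Gamma(P)$.*

PROOF. Take a segment $P_t=(1-t)P_0+tP_1$ avoiding $Z(W)$, and any choice of $a_t\in\Gamma(P_t)$. For a proper score $u$, the function $\hat u(t)=u(a_t)[P_t]$ is a maximum of affine functions. It has the subgradient $u(a_t)[P_1]-u(a_t)[P_0]$ at each $t\in[0,1]$, endpoints included. So $\hat u$ is Lipschitz, and its derivative equals this expression almost everywhere. Both facts extend to linear combinations of proper scores.

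Fix $t_0$, and take $X,Y$ for $P_{t_0}$ and $a_{t_0}$. Then $\hat X=q(a_t)\hat Y$ everywhere, and $\hat X'=q(a_t)\hat Y'$ almost everywhere. Near $t_0$, the function $q(a_t)=\hat X/\hat Y$ is therefore Lipschitz with derivative zero almost everywhere. So $q(a_t)$ is locally constant, and $q(a_0)=q(a_1)$.

It remains to join any $P,P'\notin Z(W)$ by such segments. View beliefs as linear functionals on $W$. If the segment $PP'$ meets $Z(W)$, then $P'$ is a negative multiple of $P$. Since $\dim W\ge2$, some belief $Q$ is not a multiple of $P$. The segments $PQ$ and $QP'$ then avoid $Z(W)$. □

Call a belief *indifferent* at $M$ if, under it, every player's expected profit is zero in every profile of total $M$. Let $\mathcal R^*$ be the set of reports that are correct for some belief that is not indifferent.

THEOREM 3. *Let a wagering mechanism be budget-balanced, normal, sybilproof and weakly truthful, with no dominated reports. At each $M$, either it trades a single bet, or it satisfies (1), with a proper score, on all profiles whose active reports lie in $\mathcal R^*$.*

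PROOF. Suppose it does not trade a single bet, and apply Theorem 2. Let $W$ be the span of all returns. Then $\dim W\geq 2$, and $Z(W)$ is the set of indifferent beliefs. By (2), $W$ is spanned by the bets $\sigma(b')-\sigma(b)$ with $\kappa(b),\kappa(b')>0$.

Let $\kappa(b)>0$. A player with share $t$ who reports $a$, against opponents who all report $b$, has return
$$\frac{(1-t)\kappa(b)}{(1-t)\kappa(b)+t\kappa(a)}\;u_b(a),\qquad u_b(a)=\kappa(a)\big(\sigma(a)-\sigma(b)\big).$$
Letting $t\to0$ shows that $u_b$ is proper.

Given $P\notin Z(W)$, choose $b,b'$ of positive weight such that $Y=\sigma(b')-\sigma(b)$ has $Y[P]>0$. A score that does not depend on the report is proper, and $u_b(c)-u_{b'}(c)=\kappa(c)Y$. By Lemma 6, $\kappa$ is constant on $\mathcal R^*$.

This constant is positive, because $u_b(a)[P]\ge u_b(b')[P]>0$ for $a\in\Gamma(P)$. Rescale $\kappa$ and $\sigma$ to make it $1$. On $\mathcal R^*$, formula (2) becomes (1) with the proper score $u_b$. □

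### 5.4 Uniqueness of weighted score

We can now state the uniqueness theorem.

THEOREM 4. *Let $\mathcal P$ be any convex set of beliefs, and $\Gamma$ any nonredundant property with at least three reports. A wagering mechanism is budget-balanced, truthful, normal and sybilproof if and only if, at every $M$, it has the form (1) with $s^M$ strictly proper and*
$$s^M(a)[P]-s^M(b)[P]\le1\qquad\text{for all }a,b,P.\tag{7}$$

COROLLARY 1. *In the same setting, the mechanisms that satisfy all seven axioms of Section 4.1 are exactly those of Theorem 4 in which one can take $s^M=c(M)\,s$, for a single strictly proper $s$ and a positive nondecreasing function $c$.*

PROOF (THEOREM 4). Assume the four axioms. By Lemma 2, no report is dominated, and the mechanism does not trade a single bet at any $M$. No belief $P_a$ is indifferent, since $a$ is the unique best report under it. So $\mathcal R^*=\mathcal R$, and Theorem 3 gives (1).

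In (1), a player's own report enters through $m_i(1-w_i)s^M(r_i)$. Hence truthfulness is equivalent to strict properness of $s^M$. Payouts are nonnegative exactly when (7) holds, as is seen for necessity from two-player profiles with one share tending to zero. These two facts and Theorem 1 also give the converse. □

PROOF (COROLLARY 1). Every mechanism of Theorem 4 is anonymous. It is individually rational because a correct report has the highest expected score. It remains to examine monotonicity.

A player who reports $a$ and wagers $M-B$, against one who reports $b$ and wagers $B$, has profit $B(1-B/M)\big(s^M(a)-s^M(b)\big)$. So monotonicity makes the sign of $(s^M(a)-s^M(b))[P]$ independent of $M$. By Lemma 1,
$$s^M(a)-s^M(b)=c_{ab}(M)\big(s^1(a)-s^1(b)\big),\qquad c_{ab}(M)>0.$$
By Lemma 2, the three factors within any triple of reports agree, so all equal one number $c(M)$. Adding a fixed bet to $s^M$ does not change (1), so we may take $s^M=c(M)s^1$. For $B<M<M'$, monotonicity requires $(1-B/M)c(M)<(1-B/M')c(M')$. Letting $B\to0$ gives $c(M)\le c(M')$.

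Conversely, the profit is $c(M)\frac{m_i}{M}\sum_{j\ne i}m_j\big(s(r_i)-s(r_j)\big)$. Its first factor $c(M)m_i/M$ is strictly increasing in $m_i$ whenever another player is active. □

Theorem 3 of [6] is a special case. Take $\mathcal P$ to be the admissible beliefs of that paper, those whose property value is interior to the range.¹ When $\Omega$ is finite, $\mathcal P$ has nonempty interior, and payouts are nonnegative in each outcome, the argument for (7) applies outcome by outcome. Subtracting $\inf_a s^M(a,\omega)$ then puts the score in $[0,1]$.

¹ These form a convex set whenever a strictly proper score exists. Otherwise, a segment between two of them would pass through an endpoint value. By continuity, a nearby interior value $v$ would be taken on both sides of that point. Then $v$ would be the unique best report on the whole subsegment between, where the property also takes other interior values.

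## 6. EXTENSIONS

We now relax the remaining hypotheses of Theorem 4, one at a time.

### 6.1 Without sybilproofness

Fix $n\ge2$ active players and their wagers. Payouts may have either sign in this subsection. Fix a reference report $o$, and let $\mathbf o$ be the profile in which everyone reports $o$. Payouts are *separable* if
$$\Pi_k(\mathbf r)=\Pi_k(\mathbf o)+\sum_j\big(\Pi_k(r_j,\mathbf o_{-j})-\Pi_k(\mathbf o)\big).$$

LEMMA 7. *Let $|\mathcal R|\ge3$, and let payouts be truthful and normal. There is a matrix $\alpha$, independent of all reports, with $\alpha_{jj}=1$ and $\alpha_{kj}\le0$ for $k\neq j$, such that $\Delta_k=\alpha_{kj}\Delta_j$ whenever player $j$ changes her report. If no two columns of $\alpha$ are proportional, payouts are separable.*

PROOF. Lemmas 1 and 2 give a coefficient $\alpha_{kj}$ for each change of report. For fixed $\mathbf r_{-j}$, Lemma 2 shows that the three coefficients within any triple of reports agree. So $\alpha_{kj}$ depends only on $\mathbf r_{-j}$.

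Take $i\ne j$ and fix all reports but those of $i$ and $j$. Write payouts as functions of $(r_i,r_j)$, and let $q(r_i)=\alpha_{kj}$. Let $W$ be spanned by the differences of any one strictly proper score. Then $\dim W\ge2$ and $Z(W)=\{P:\Gamma(P)=\mathcal R\}$. For $P\notin Z(W)$, choose $b\in\Gamma(P)$ and $b'\notin\Gamma(P)$, and put
$$X(c)=\Pi_k(c,b)-\Pi_k(c,b'),\qquad Y(c)=\Pi_j(c,b)-\Pi_j(c,b').$$
Then $X=qY$, and $Y(c)[P]>0$ for all $c$. As a function of $r_i$, the payout $\Pi_i$ is proper by truthfulness, and $-\Pi_l$ is proper for $l\neq i$ by normality. So Lemma 6 applies. No $P_a$ lies in $Z(W)$, hence $q$ is constant.

Finally, let $D_k$ be a mixed difference of $\Pi_k$ in the reports of $i$ and $j$. Then $D_k=\alpha_{ki}D_i=\alpha_{kj}D_j$ for all $k$. If the two columns are independent, every $D_k$ is zero. Vanishing of all mixed differences gives separability. □

The following result extends Theorem 2 of [6], for three or more players, to all our properties and without smoothness.

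THEOREM 5. *Let $n\ge3$ and $|\mathcal R|\ge3$. Payments to $n$ players, without wagers, are anonymous, truthful, normal and sum to zero if and only if*
$$\Pi_i=s(r_i)-\frac1{n-1}\sum_{j\ne i}s(r_j)$$
*for a strictly proper score $s$.*

PROOF. Sufficiency is immediate. For necessity, let $j$ change her report while all others report $o$. Anonymity and the zero sum give $\Pi_k(\mathbf o)=0$ and $\alpha_{kj}=-1/(n-1)$ for $k\ne j$. As $n\ge3$, no two columns are proportional. Separability gives the formula with $s(a)=\Pi_j(a,\mathbf o_{-j})$, which does not depend on $j$. □

### 6.2 Without budget balance

THEOREM 6. *Let $|\mathcal R|\ge3$. A wagering mechanism is truthful, normal and sybilproof if and only if, at each $M$,*
$$\Pi_i=m_i\Big(h+s(r_i)-\lambda\sum_jw_js(r_j)\Big)$$
*for some $h\in V$, some $\lambda\in[0,1]$ and some strictly proper $s$. If it is also individually rational and never runs an expected deficit, then $h=\lambda=1$, so it is weighted-score.*

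PROOF. Sufficiency is checked directly, using $1-\lambda w_i>0$ when another player is active. For necessity, apply Lemma 3 and put $h=1+\varphi(o,\delta_o)$.

For $0<t<1$, consider the distribution $t\delta_a+(1-t)\delta_o$. Write the payout per unit for report $a$ as $h+u_t(a)$. The score $u_t$ is strictly proper, with $u_t(o)=0$. By Lemma 7 for two players, the payout per unit for report $o$ is $h-\beta_tu_t(a)$, with $\beta_t\ge0$.

In any profile with at least three active players, it follows that $\alpha_{kj}=-\beta_{w_j}m_k/m_j$ for $k\ne j$. Suppose column $j$ were a multiple of column $i$. The factor would be $\alpha_{ij}$, and it would be negative. A third row would then force $\beta_{w_j}=0$, and so $\alpha_{ij}=0$, a contradiction. Hence payouts are separable, which gives
$$\Pi_k/m_k=h+S_{w_k}(r_k)-\sum_j\ell(w_j)S_{w_j}(r_j),\qquad S_t=(1+\beta_t)u_t,\quad \ell(t)=\frac{\beta_t}{1+\beta_t}.$$

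When everyone reports $a$, the left side depends on neither $k$ nor the shares. So $S_t=S_{t'}$ whenever $t+t'<1$, and all $S_t$ equal one score $s$. Taking $a\ne o$ shows that $\sum_j\ell(w_j)$ is a constant $\lambda$. Comparing the shares $(t,t',z,z)$ and $(t+t',z,z)$ shows that $\ell$ is additive. Since $0\le\ell<1$, we get $\ell(t)=\lambda t$ with $0\le\lambda\le1$. Profiles with fewer players follow by splitting wagers.

For the last claim, let $H(a)=h-1+(1-\lambda)s(a)$ be the return when everyone reports $a$. With no deficit, $H(a)[P]\le0$ for all $P$. Individual rationality and truthfulness give equality when $a\in\Gamma(P)$.

Take $a\ne b$, and a report $c$ that is correct for the midpoint of $P_a$ and $P_b$. We may assume $c\ne a$. Since $H(c)$ is nonpositive and vanishes at the midpoint, $H(c)[P_a]=0=H(a)[P_a]$. Strict properness forces $\lambda=1$. Then $h-1$ vanishes at every belief. □

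### 6.3 Weaker normality

Call a mechanism *weakly normal* if, for each $P$, a correct report by any player minimizes every other player's expected payout under $P$. Luo et al. [9] use a strict version of this condition as their definition of normality. We show that it suffices given one continuous derivative, but not given Lipschitz continuity.

For single-valued $\Gamma$, call a mechanism *$C^1$ in beliefs* if the following holds for any beliefs $P_1,\dots,P_d$, with wagers and all but two reports fixed. When the two remaining players report the property values of mixtures of $P_1,\dots,P_d$, all expected payouts are continuous in the mixture weights, and continuously differentiable where the weights are positive.

THEOREM 7. *Let $\Gamma$ be single-valued. A mechanism that is budget-balanced, truthful, sybilproof, weakly normal and $C^1$ in beliefs is weighted-score at every $M$.*

PROOF. As in Lemma 1 of [6], we first prove separability from first-order conditions. Let two players use mixture weights proportional to $p,q\in(0,\infty)^d$. Let $f_l(p,q)$ be the expected payout of some fixed player under $P_l$.

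By truthfulness or weak normality, $\sum_lp_lf_l(\cdot,q)$ has an extremum at $p$. So $\sum_lp_l\partial_{p_u}f_l=0$ for all $u$. Likewise $\sum_lq_l\partial_{q_u}f_l=0$. The latter makes $f$ the $q$-gradient of $\sum_lq_lf_l$, whence $\partial_{q_v}f_l=\partial_{q_l}f_v$.

Put $A=\partial_{p_u}f_l$. In the sense of distributions,
$$\sum_vp_v\partial_{q_v}A=\partial_{q_l}\sum_vp_v\partial_{p_u}f_v=0.$$
Since $A$ is continuous, $A(p,q)=A(p,q+tp)$ for $t>0$. Also, $A$ is unchanged by scaling $q$. Thus $A(p,q)=A(p,p+q/t)$, which tends to $A(p,p)$ as $t\to\infty$.

So $A$ does not depend on $q$, and all mixed differences of $f_l$ vanish. By continuity they also vanish when some weights are zero. Since $P_1,\dots,P_d$ were arbitrary, payouts are separable.

By Lemma 3 and (3), the returns of $a$ and $o$ at $t\delta_a+(1-t)\delta_o$ can be written as $(1-t)S_t(a)$ and $-tS_t(a)$. With at least two active players, separability gives player $k$ the return $S_{w_k}(r_k)-\sum_jw_jS_{w_j}(r_j)$. This vanishes when all reports agree, so $S_t$ does not depend on $t$, and (1) follows. For a lone player, (1) is budget balance. □

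*Example 1.* Let $\Omega$ consist of three affinely independent points of the plane. Allow all beliefs, and identify a belief with its mean, which is also the correct report. Let $g(x)=(x_1^4+x_2^4)^{1/2}$ and
$$\pi(a,b)=\nabla g(a-b)\cdot\Big(\omega-\frac{a+b}2\Big).$$
Since $\nabla g$ is odd, $\pi(a,b)=-\pi(b,a)$. Since $\nabla g(x)\cdot x=2g(x)$,
$$\pi(a,b)[p]=g(a-b)+\nabla g(a-b)\cdot(p-a).$$
This is the tangent at $a$ to the strictly convex function $g(\cdot-b)$. So $\pi(\cdot,b)$ is strictly proper.

For small $\varepsilon>0$, the payouts $\Pi_i=m_i\big(1+\varepsilon\sum_jw_j\pi(r_i,r_j)\big)$ are therefore nonnegative, budget-balanced, truthful, sybilproof and weakly normal. They are Lipschitz in the reports.

They are not weighted-score. Otherwise $\pi(a,b)+\pi(b,c)=\pi(a,c)$, and $\nabla g$ would be additive near $0$. But $\nabla g(\eta,0)+\nabla g(0,\eta)=(2\eta,2\eta)$, while $\nabla g(\eta,\eta)=(\sqrt2\eta,\sqrt2\eta)$.

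The two-player payments $\pi(r_1,r_2)$ and $\pi(r_2,r_1)$ are normal. So this example also shows that Theorem 5 fails for $n=2$.

### 6.4 Without normality

Normality does not follow from the other hypotheses of Theorem 4, even for polynomial payouts on a binary event.

*Example 2.* Let $\omega\in\{0,1\}$, with beliefs and reports in $(0,1)$. Define
$$D=(x-y)(y-z)(z-x),\qquad L_x=1+(\omega-x)\partial_x,$$
with $L_y,L_z$ defined likewise, and put
$$U=(\partial_yL_z-\partial_zL_y)D^5=\big(\partial_y-\partial_z+(y-z)\partial_y\partial_z\big)D^5,\qquad K=L_xU.$$
The polynomial $U$ does not depend on $\omega$. It is nonzero, since its coefficient of $x^{10}$ is $10(y-z)^4$. Both $U$ and $K$ are symmetric in $y,z$ and divisible by $D^2$. Operators in different variables commute and $D$ is invariant under cyclic shifts, so
$$K(x,y,z)+K(y,z,x)+K(z,x,y)=0.$$

With the Brier score $b(x)=1-(\omega-x)^2$, define the returns
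$$\varphi(x,\mu)=\tfrac12\Big(b(x)-\sum_y\mu_yb(y)\Big)+\varepsilon\sum_{y,z}\mu_y\mu_zK(x,y,z).$$
For small $\varepsilon>0$, payouts are nonnegative. The mechanism is sybilproof by Lemma 3, and budget-balanced by the cyclic identity.

The function $K$ vanishes when two arguments agree. So for player $i$ with belief $p$ and report $x$, the derivative in $x$ of her expected return is
$$(p-x)\Big(1-w_i+\varepsilon\sum_{j,k\ne i}w_jw_k\,\partial_x^2U(x,r_j,r_k)\Big).$$
The second factor is positive when $w_i<1$ and $\varepsilon\max_{[0,1]^3}|\partial_x^2U|<1$. This proves truthfulness.

On profiles with two distinct reports the mechanism agrees with (1) for the score $b/2$. On profiles with three it does not, because $K\ne0$. So it is not weighted-score, and by Theorem 4 it is not normal.

### 6.5 Two reports

Theorem 4 also needs its third report.

*Example 3.* Let $\omega\in\{-1,+1\}$, allow all beliefs, and ask which outcome is more likely, with both reports correct at a tie. If a share $x$ of the money reports $+1$, give the reports $+1$ and $-1$ the respective returns
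$$\min\Big(1,\frac{1-x}x\Big)\,\omega\qquad\text{and}\qquad-\min\Big(1,\frac x{1-x}\Big)\,\omega.$$
This matches the two sides at even odds and rations the larger side. It is budget-balanced and sybilproof.

When another player is active, switching from $-1$ to $+1$ changes the mover's payout by a positive multiple of $\omega$. It changes every other payout by a nonpositive multiple. So the mechanism is truthful and normal. It is not weighted-score, since (1) would make the first return proportional to $1-x$.

## 7. CONCLUSION

We have shown that the weighted-score formula comes mainly from budget balance, normality and sybilproofness. When no report is dominated and more than one bet is traded, these three axioms determine payouts up to a score and a reweighting of wagers. Truthfulness removes the reweighting. For convex sets of beliefs and nonredundant properties with at least three reports, uniqueness therefore needs no smoothness, no anonymity, and no restriction on the outcome space.

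Two classes remain to be described. Our classification sets aside the mechanisms that trade a single bet. Example 1 shows that weak normality admits further nonsmooth mechanisms, and we do not know a formula for all of them.
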